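# Generic Hölder Stability in Convex Vector Optimization: The Sharp Exponents

Claude

*Autonomous unpublished manuscript*

## Preface

We study how the efficient set of a problem with $p\ge2$ objectives depends on $m$ parameters. The problem is convex jointly in the decision and the parameter, its feasible sets are nonempty and compact, and its ordering cone is pointed with nonempty interior. No smoothness, strict convexity or growth condition is imposed.

The objectives are recombined by a matrix that maps the ordering cone into itself. For almost every such matrix, the perturbation map has Hölder exponent at least $2/p$, in the Hausdorff distance, at almost every parameter. The parameters where the exponent is at most $\alpha$ form a set of Hausdorff dimension at most $m-2+p\alpha$, and this set is empty when the bound is negative. For every $m$, $p$ and cone, a single problem attains all of these bounds that lie in $[0,m]$, for almost every matrix.

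## Contents

1. Introduction
2. Standing assumptions and preliminary results
3. Oscillation of the perturbation map
4. Hölder continuity of the perturbation map
5. Exceptional parameters of the perturbation map
6. Conclusion

References

## 1. Introduction

Let $P\subset R^p$ be an ordering cone. For a parameter $u\in R^m$, consider the problem

$$P\text{-minimize } f(x,u)\quad\text{subject to } x\in X(u)\subset R^n. \tag{1.1}$$

Put $Y(u)=\{f(x,u)\mid x\in X(u)\}$. A point $y$ of a set $S$ belongs to $\operatorname{Min}_PS$ if $S\cap(y-P)=\{y\}$, and to $\text{w-Min}_PS$ if $S\cap(y-\operatorname{int}P)=\emptyset$. The perturbation map of (1.1) is $W(u)=\operatorname{Min}_PY(u)$.

Suppose that the problem is convex jointly in $(x,u)$. For $p=1$, the map $W$ is then a convex function, and so it is locally Lipschitz in the interior of its domain. Tanino [14] looked for the vector counterpart of this regularity. He obtained lower semicontinuity under mild conditions. For upper semicontinuity he assumed that every weakly minimal point is minimal. For his derivative formula he assumed that all supporting normals at the nominal point are interior to the polar cone. Both are hypotheses on the unknown solution. We ask what convexity gives without them.

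For a fixed problem it does not even give continuity (Remark 4.1). We therefore replace $f$ by $Af$, where $A$ belongs to

$$\mathcal A=\{A\in GL(p)\mid AP\subset P\}.$$

This preserves convexity. For the Pareto order, it replaces the objectives by nonnegative combinations of them. The set $\mathcal A$ has interior points arbitrarily near the identity, namely $I+te\mu^T$ with $t>0$ small, $e\in\operatorname{int}P$, and $\mu$ strictly positive on $P\setminus\{0\}$. Define

$$W_A(u)=\operatorname{Min}_PAY(u),\qquad V_A(u)=\text{w-Min}_PAY(u).$$

With $d_H$ the Hausdorff distance, the *Hölder exponent* of $W_A$ at $u$ is

$$\sup\{\alpha\ge0\mid d_H(W_A(u'),W_A(u))=O(|u'-u|^\alpha)\text{ as }u'\to u\}. \tag{1.2}$$

Let $E_A(\alpha)$ be the set of parameters where this exponent is at most $\alpha$. Let $Z_A$ be the set where $W_A(u)\ne V_A(u)$ or $W_A$ is not continuous for $d_H$.

Under the convexity and compactness assumptions of Section 2, we prove the following for almost every $A\in\mathcal A$.

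- For all $\alpha\ge0$,
$$\dim_HE_A(\alpha)\le m-2+p\alpha, \tag{1.3}$$
where a negative bound means that the set is empty. Thus the exponent is at least $2/p$ almost everywhere. If $m=1$, it is at least $1/p$ everywhere.
- The set $Z_A$ is empty if $m=1$, and has $\sigma$-finite $(m-2)$-dimensional Hausdorff measure if $m\ge2$.

Section 5 shows that (1.3) is sharp for every cone. In particular, with three or more objectives, pointwise Lipschitz stability can fail for almost every matrix and almost every parameter. The dimension $m-2$ for discontinuities is also attained when $m\ge3$.

Qualitative stability of convex problems is developed further in [8], and generic well-posedness in [11]. The Hölder estimates of [1] and [6] assume quantitative conditions on the problem, such as a rate of containment. For scalar problems, [12] proves calmness of the minimizer almost everywhere under strong convexity.

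The closest results come from convex geometry, starting with the theorem of Ewald, Larman and Rogers [4] on boundary segments. A theorem of Schneider on parallel segments of rotated bodies [13, Section 2.3] implies that, for one convex body and almost every rotation of the cone, weakly minimal points are minimal. Fu, Pokorný and Rataj [5] bound the size of the set of pairs formed by a segment direction and a normal. Segments parallel to a fixed subspace are studied in [7] and [10]. For $p=2$, the equality $W_A=V_A$ is a question of that kind, and we claim no novelty for its qualitative part. These results give no rate of stability. To our knowledge, (1.3) and its sharpness are new.

## 2. Standing assumptions and preliminary results

**Assumption (A).**

(1) $p\ge2$, and $P$ is a pointed closed convex cone with nonempty interior.

(2) The graph of $X$ is convex, and $f:R^n\times R^m\to R^p$ is $P$-convex: $tf(\zeta)+(1-t)f(\zeta')-f(t\zeta+(1-t)\zeta')\in P$ for $0\le t\le1$.

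(3) $X(u)$ is nonempty and compact for every $u$ in an open convex set $U\subset R^m$.

Condition (2) is the assumption (CA) of [14]. Parameters are always taken in $U$.

We first work in the objective space. Let $F$ be a set-valued map from $U$ to $R^p$ with convex graph and nonempty compact values. For $M\in GL(p)$, put

$$W^M(u)=\operatorname{Min}_{MP}F(u),\qquad V^M(u)=\text{w-Min}_{MP}F(u).$$

Define $E^M(\alpha)$ and $Z^M$ from these maps as in Section 1.

Let $\pi$ be any Borel probability measure on $GL(p)$ that is invariant under left multiplication by $O(p)$. Two examples are the Haar measure $\sigma$ of $O(p)$ and the standard Gaussian measure on matrices.

We write $B$ for the closed unit ball and $C^o$ for the negative polar of a cone $C$. The notation $a\lesssim b$ means that $a$ is at most a constant times $b$.

**Lemma 2.1.**

(1) The function $\rho(u,z)=\operatorname{dist}(z,F(u))$ is convex on $U\times R^p$. The map $F$ is locally bounded and locally Lipschitz for $d_H$.

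(2) $F(u)\subset W^M(u)+MP$. At each point of $V^M(u)$, the set $F(u)$ has a unit outer normal in $(MP)^o$.

(Proof). The function $\rho$ is obtained by minimizing the convex function $|z-y|$ subject to $(u,y)\in\operatorname{graph}F$, so it is convex; compare [14, Lemma 2.2]. The functions $u\mapsto\max_{y\in F(u)}\langle\nu,y\rangle$ are finite and concave. Taking $\nu=\pm e_i$ gives local boundedness of $F$. For $|\nu|=1$ these functions are then locally uniformly bounded, hence locally uniformly Lipschitz.

For the inclusion in (2), minimize over $F(u)\cap(y-MP)$ a linear functional that is strictly positive on $MP\setminus\{0\}$. For the normal, separate $F(u)$ from $y-\operatorname{int}MP$. ∎

For a convex function $\varphi$, define the second difference

$$\Delta\varphi(z;w)=\varphi(z+w)+\varphi(z-w)-2\varphi(z).$$

It is nonnegative, even and convex in $w$, and it vanishes at $w=0$. Whenever the terms are defined,

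$$\Delta\varphi(z;w/2)\le\tfrac12\Delta\varphi(z+v;w)+\Delta\varphi(z;v), \tag{2.1}$$

$$\Delta\varphi(z+v/2;w/2)\le\tfrac12\Delta\varphi(z;w)+\Delta\varphi(z;v). \tag{2.2}$$

For (2.1), write $z\pm w/2$ as the midpoint of $z+v\pm w$ and $z-v$. For (2.2), subtract an affine function so that $\varphi\ge0=\varphi(z)$. Then write $z+v/2\pm w/2$ as the midpoint of $z+v$ and $z\pm w$.

The next lemma is a version for functions of the engulfing property of Macbeath regions used in [4].

**Lemma 2.2.** Let $\varphi$ be convex on $R^p$, let $r,\delta>0$, and let $0<\theta\le1/10$. Put

$$S(z)=\{w\in rB\mid\Delta\varphi(z;w)\le\delta\}.$$

If $z+\theta S(z)$ meets $z'+\theta S(z')$, then $S(z)\subset8S(z')$ and $z-z'\in S(z)\cap S(z')$.

(Proof). Let $\bar z$ be a common point and let $w\in S(z)$. By (2.2), $\Delta\varphi(\bar z;w/2)\le3\delta/2$. By (2.1), $\Delta\varphi(z';w/4)\le7\delta/4$. Hence $w/8\in S(z')$. It follows that $z-z'\in9\theta S(z')\subset S(z')$. The remaining inclusion follows by symmetry. ∎

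**Definition 2.1.** A set $T$ of pairs of unit vectors in $R^p$ is an *$\varepsilon$-family* if

$$|\langle d,\nu\rangle|\le\varepsilon\quad\text{and}\quad\langle d,\nu'\rangle\le\varepsilon\qquad\text{for all }(d,\nu),(d',\nu')\in T.$$

**Lemma 2.3.** Let $T$ be an $\varepsilon$-family. Let $D$ be a convex set containing $\sqrt\varepsilon B$ and all vectors occurring in $T$. For every closed convex cone $C$, the set of $g\in O(p)$ such that $T$ meets $gC\times gC^o$ has outer $\sigma$-measure $\lesssim\varepsilon\operatorname{vol}D$. The constant depends only on $p$.

(Proof). Since $\operatorname{vol}D\gtrsim\varepsilon^{p/2}$, we may suppose that $\varepsilon<10^{-3}$.

a) We first count separated pairs, using Minty's device [9] of adding a primal and a dual vector. For two pairs in $T$ and $s,t,s',t'\in[1,2]$, we have $|sd-s'd'|^2\ge(s-s')^2+|d-d'|^2$, and similarly for $\nu$. Also $\langle sd-s'd',t\nu-t'\nu'\rangle\ge-16\varepsilon$. Therefore

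$$|(sd+t\nu)-(s'd'+t'\nu')|^2\ge(s-s')^2+(t-t')^2+|d-d'|^2+|\nu-\nu'|^2-32\varepsilon.$$

Let $(d,\nu)$ run through a maximal $6\sqrt\varepsilon$-separated subset of $T$, which we call a net. Let $(s,t)$ run through a grid of spacing $6\sqrt\varepsilon$ in $[1,2]^2$. The open balls of radius $\sqrt\varepsilon$ about the points $sd+t\nu$ are disjoint and lie in $5D$. Thus the net has $\lesssim\varepsilon^{1-p/2}\operatorname{vol}D$ elements.

b) If two pairs of an $\varepsilon$-family are within $6\sqrt\varepsilon$ of each other, then

$$\varepsilon\ge\langle d,\nu'\rangle=\langle d,\nu\rangle+\langle d',\nu'\rangle-\langle d',\nu\rangle-\langle d-d',\nu-\nu'\rangle\ge-21\varepsilon.$$

c) The pairs of unit vectors in $C\times C^o$ with $\langle d,\nu\rangle\ge-\varepsilon$ form an $\varepsilon$-family $T_C$. By a), applied with $D=B$, it has a net of $\lesssim\varepsilon^{1-p/2}$ elements.

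Suppose that $(d,\nu)\in T\cap(gC\times gC^o)$. Then $(d,\nu)\in gT_C$. It is within $6\sqrt\varepsilon$ of $(gd_1,g\nu_1)$ and of $(d_2,\nu_2)$, for suitable elements of the two nets. By b) and the identity

$$\langle gd_1,\nu_2\rangle=\langle gd_1-d,\nu_2-\nu\rangle+\langle gd_1,\nu\rangle+\langle d,\nu_2\rangle-\langle d,\nu\rangle,$$

we obtain

$$|gd_1-d_2|\le12\sqrt\varepsilon,\qquad|\langle gd_1,\nu_2\rangle|\le79\varepsilon,\qquad|g\nu_1-\nu_2|\le12\sqrt\varepsilon.$$

The vector $gd_1$ is uniform on the sphere. The first two conditions confine it to a cap and a thin band, and have probability $\lesssim\varepsilon\cdot\varepsilon^{(p-2)/2}$. Given $gd_1$, the vector $g\nu_1$ is uniform on a $(p-2)$-sphere of radius at least $1/2$. So the third condition has conditional probability $\lesssim\varepsilon^{(p-2)/2}$.

Each choice of net elements therefore contributes $\lesssim\varepsilon^{p-1}$, and there are $\lesssim\varepsilon^{2-p}\operatorname{vol}D$ choices. ∎

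## 3. Oscillation of the perturbation map

In this section we estimate how often the efficient set can move by $r$ while the parameter moves by $h$.

Fix a closed cube $K$, with sides parallel to the axes, whose concentric double $2K$ lies in $U$. Let $L\ge1$ be a Lipschitz constant of $F$ on $2K$ for the maximum norm of $R^m$. Let $\mathcal Q_h$ be the family of cubes $Q=c+[-h,h]^m$ with $c\in hZ^m\cap K$. Constants in this section depend only on $F$, $K$, $m$ and $p$.

**Definition 3.1.** The oscillation $\operatorname{osc}_M(Q)$ is the supremum of the numbers

$$\operatorname{dist}(y,W^M(u'))\quad\text{and}\quad|y-y''|$$

over $u,u'\in Q$, $y\in V^M(u)$ and $y''\in F(u)\cap(y-MP)$.

It bounds $d_H(W^M(u),W^M(u'))$ on $Q$. It also bounds the amount by which a weakly minimal point can be improved.

Put $H=3mh$. We take $h\le h_0\le1$, with $h_0$ so small that $K+[-2H,2H]^m\subset\frac32K$. Until Theorem 3.1 we also assume

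$$100m^2Lh\le r\le1. \tag{3.1}$$

For a cube $Q$ with center $c$, put $\varphi=\rho(c,\cdot)$ and

$$\omega(z)=h^2+\sum_{i=1}^m\Delta\rho\big((c,z);(He_i,0)\big).$$

Define $\omega^*$ in the same way with $2H$ in place of $H$. By (3.1), $0<\omega\le r$. Moreover,

$$\Delta\rho\big((v,z);(w,0)\big)\le2\omega(z)\qquad\text{whenever }v\pm w\in3Q. \tag{3.2}$$

To see this, subtract from $\rho(\cdot,z)$ a supporting affine function at $c$. The remainder is nonnegative. It is at most $\omega(z)$ at the points $c\pm He_i$, and their convex hull contains $3Q$.

**Definition 3.2.** A *witness* for $(Q,r)$ consists of a point $z\in R^p$, unit vectors $d,\nu$ and a number $b$ such that the function $\psi=\varphi-\langle\nu,\cdot\rangle-b$ is nonnegative and

$$|\varphi(z)-r|\le r/4,\qquad\psi(z\pm rd/64)\le3\omega(z),\qquad|\langle d,\nu\rangle|\le16\omega(z)/r. \tag{3.3}$$

Let $\mathcal B(Q,r)$ be the set of $M$ for which some witness has $d\in MP$ and $\nu\in(MP)^o$.

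A witness is a segment on which $\varphi$ is almost affine. The witnesses do not depend on the cone and form a compact set. Hence $\mathcal B(Q,r)$ is closed in $GL(p)$.

**Lemma 3.1.** If $\operatorname{osc}_M(Q)>r$, then $M\in\mathcal B(Q,r)$.

(Proof). Put $C=MP$. There are $u,u'\in Q$ and $y\in V^M(u)$ such that one of the following holds:

(i) $\operatorname{dist}(y,W^M(u'))>r$;

(ii) $u'=u$, and some $y''\in F(u)\cap(y-C)$ satisfies $|y-y''|>r$.

Take a unit outer normal $\nu\in C^o$ to $F(u)$ at $y$, and put $z_0=y+r\nu$. Let $\ell$ be a supporting affine function of $\rho$ at $(u,z_0)$. Its gradient in $z$ is $\nu$. The function $\Psi=\rho-\ell$ is convex and nonnegative, and it vanishes at $(u,z_0)$.

Let $z_1$ minimize $\Psi(u',\cdot)$ over $z_0+\frac r4B$, and let $a$ be the minimum. In case (ii), take $z_1=z_0$.

a) Let $y_0$ and $y_1$ be the points of $F(u')$ nearest to $z_0$ and $z_1$. With $\lambda=2Lh$, we have $\langle\nu,y_0-y\rangle\le\lambda$ and $|z_0-y_0|\le r+\lambda$. Hence

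$$|y_0-y|^2=|z_0-y_0|^2-r^2+2r\langle\nu,y_0-y\rangle\le4r\lambda+\lambda^2\le r^2/4.$$

The nearest point map is nonexpansive, so $|y_1-y|\le3r/4$.

In case (i), choose $y''\in W^M(u')\cap(y_1-C)$. In case (ii) we have $y_1=y$. In both cases $|y_1-y''|>r/4$. The unit vector $d$ in the direction of $y_1-y''$ belongs to $C$, and $y_1-rd/4\in F(u')$. Thus $\rho(u',z_1-rd/4)\le\rho(u',z_1)$. Since $\langle d,\nu\rangle\le0$, this gives

$$0\le\Psi(u',z_1-rd/4)\le a-\tfrac r4|\langle d,\nu\rangle|. \tag{3.4}$$

b) Put

$$(v,z)=\tfrac34(u,z_0)+\tfrac14(u',z_1-rd/8).$$

By convexity, $\Psi(v,\cdot)\le a/4$ at $z\pm rd/32$ and at $z$. On the other hand, $|z-z_0|\le3r/32$, so $\Psi(u',z)\ge a$ by the choice of $z_1$. The second difference of $\Psi(\cdot,z)$ at the points $2v-u'$, $v$, $u'$ is therefore at least $a/2$. By (3.2),

$$a\le4\omega(z).$$

Together with (3.4), this is the third condition in (3.3). The first follows from $|\varphi(z)-r|\le3r/32+Lh$.

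c) Apply (3.2) to the points $2c-v$, $v$, $3v-2c$. It gives $\Psi(2c-v,z)\le2\Psi(v,z)+2\omega(z)\le4\omega(z)$. Hence

$$\Psi(c,z\pm rd/64)\le\tfrac12\Psi(v,z\pm rd/32)+\tfrac12\Psi(2c-v,z)\le3\omega(z).$$

Taking $\psi=\Psi(c,\cdot)$ yields the required witness. ∎

**Proposition 3.1.** Let $\Sigma_Q=\{z\mid r/2\le\varphi(z)\le3r/2\}$. Then

$$\pi(\mathcal B(Q,r))\lesssim r^{-p-1}\int_{\Sigma_Q}\omega^*(z)\,dz.$$

(Proof). By the invariance of $\pi$ and Fubini's theorem, it suffices to fix $M$ and bound $\sigma\{g\mid gM\in\mathcal B(Q,r)\}$.

Fix an integer power $\delta$ of $2$, and consider the witnesses with $\delta\le\omega(z)<2\delta$. If there are any, then $\delta\le r$. Define $S(z)$ as in Lemma 2.2, and put $\theta=1/(10m)$.

Let $z$ be the base point of such a witness, and let $\mu=\nabla\varphi(z)$, a unit vector. We have

$$\varphi(z+w)\le|\varphi(z)\mu+w|\le\varphi(z)+\langle\mu,w\rangle+\frac{|w|^2}{2\varphi(z)}.$$

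Also, $\varphi$ is affine on the normal ray through $z$. Therefore

$$\sqrt{r\delta/2}\,B\subset S(z),\qquad r\mu/2\in S(z). \tag{3.5}$$

Choose a maximal family of base points $z_i$ for which the sets $z_i+\theta S(z_i)$ are disjoint. It is finite by (3.5). Assign each witness to an index $i$ such that $z+\theta S(z)$ meets $z_i+\theta S(z_i)$.

Fix $i$, and write $S=S(z_i)$ and $\mu=\nabla\varphi(z_i)$. For a witness assigned to $i$, (3.3) gives $\psi(z)\le6\delta$ and $\Delta\varphi(z;rd/64)\le12\delta$. By Lemma 2.2,

$$rd\in768\,S(z)\subset6144\,S.$$

Since $\psi\ge0$, we always have $\psi(z'+w)\le2\psi(z')+\Delta\varphi(z';w)$. As $z_i-z\in S(z)$, it follows that $\psi(z_i)\le13\delta$, and then that $0\le\psi\le27\delta$ on $z_i+S$.

For two witnesses assigned to $i$, the function $\psi-\psi'$ is affine with gradient $\nu'-\nu$. Hence $|\langle\nu'-\nu,w\rangle|\le27\delta$ for $w\in S$. With the last condition in (3.3), this gives

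$$|\langle d,\nu'\rangle|\lesssim\delta/r.$$

Furthermore,

$$0\le\psi(z_i-r\mu/2)=\psi(z_i)-\tfrac r4|\nu-\mu|^2.$$

So $|\nu-\mu|^2\le52\delta/r$, and (3.5) implies $r\nu\in13S$.

Thus, for a large absolute constant $a_0$, the pairs $(d,\nu)$ assigned to $i$ satisfy the hypotheses of Lemma 2.3 with $\varepsilon=a_0\delta/r$ and $D=(a_0/r)S$. Their contribution to the measure is

$$\lesssim\delta\,r^{-p-1}\operatorname{vol}S.$$

For $w\in\theta S$, we have $z_i+w\in\Sigma_Q$. Also, (2.1) applied to $\rho$ gives $\omega(z_i)\le\omega^*(z_i+w)+m\theta\delta$, so $\omega^*(z_i+w)\ge\delta/2$. By disjointness,

$$\sum_i\operatorname{vol}S(z_i)\lesssim\operatorname{vol}\{z\in\Sigma_Q\mid\omega^*(z)\ge\delta/2\}.$$

Finally, sum over $\delta$. The powers of $2$ not exceeding $2\omega^*(z)$ have sum at most $4\omega^*(z)$. ∎

**Lemma 3.2.** $\displaystyle\sum_{Q\in\mathcal Q_h}\int_{\Sigma_Q}\omega^*\lesssim r\,h^{2-m}$.

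(Proof). We use the local Steiner formula [13, Section 4.2]. For a nonempty compact convex set $S$, there are finite measures $\Theta_0,\dots,\Theta_{p-1}$ on the pairs $(y,\nu)$, with $\nu$ a unit outer normal to $S$ at $y$, such that

$$\int_{R^p\setminus S}\chi(z)\,dz=\sum_{j=0}^{p-1}\int_0^\infty s^j\int\chi(y+s\nu)\,d\Theta_j\,ds \tag{3.6}$$

for every integrable Borel function $\chi$. Taking $\chi$ to be the indicator of $S+B$ shows that their masses are bounded uniformly for $S=F(u)$, $u\in2K$. In particular,

$$\operatorname{vol}\{z\mid0<\rho(u,z)\le3r\}\lesssim r. \tag{3.7}$$

There are $\lesssim h^{-m}$ cubes, so (3.7) accounts for the term $h^2$ in $\omega^*$.

Fix $i$. The centers lie on $\lesssim h^{1-m}$ lines parallel to $e_i$. On one such line write $\rho=\rho(t,z)$. Let $\rho_t$ be the right derivative in $t$, and let $\kappa_z$ be the second derivative in $t$, which is a positive measure.

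Choose smooth nonnegative functions $\xi$ and $\eta$. The function $\xi(t)$ equals $1$ on the part of the line in $\frac32K$ and has support inside $2K$. The function $\eta$ equals $1$ on $[1/4,2]$ and has support inside $(0,3)$.

The second difference at a center $t_0$ with step $2H$ is at most $2H\kappa_z((t_0-2H,t_0+2H))$. These intervals have bounded overlap. If $z\in\Sigma_Q$, then $\rho/r\in[1/4,2]$ on the corresponding interval, by (3.1). So the line contributes at most a constant times $h$ times

$$\iint\xi\,\eta(\rho/r)\,d\kappa_z\,dz=-\iint\xi'\eta(\rho/r)\rho_t\,dt\,dz-\iint\xi\,r^{-1}\eta'(\rho/r)\rho_t^2\,dt\,dz.$$

The first term on the right is $O(r)$, by (3.7) and $|\rho_t|\le L$.

For the second, observe that $\rho_t(t,\cdot)$ is constant on every open normal ray of the set $F(t)$. Indeed, $\rho$ is affine on the ray, so all points of the ray have the same supporting affine functions. By (3.6), the integral in $z$ is a combination, with bounded coefficients, of the numbers

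$$r^j\int_0^\infty s^j\eta'(s)\,ds,\qquad0\le j\le p-1.$$

The term with $j=0$ vanishes, and the others are $O(r)$. Each line therefore contributes $O(hr)$. ∎

We can now state the basic estimate. When $r<100m^2Lh$, we put $\mathcal B(Q,r)=GL(p)$.

**Theorem 3.1.** Let $0<h\le h_0$ and $0<r\le1$. The closed set $\mathcal B(Q,r)$ contains every $M$ with $\operatorname{osc}_M(Q)>r$, and

$$\sum_{Q\in\mathcal Q_h}\pi(\mathcal B(Q,r))\lesssim\frac{h^{2-m}}{r^p}. \tag{3.8}$$

The constant does not depend on $P$ or $\pi$.

(Proof). Under (3.1), combine Lemma 3.1, Proposition 3.1 and Lemma 3.2. Otherwise $r^p\le r^2\lesssim h^2$, and it suffices to count the cubes. ∎

## 4. Hölder continuity of the perturbation map

We first state the consequences of (3.8) in terms of the map $F$.

**Theorem 4.1.** Let $P$ satisfy (A)(1), and let $F$ have convex graph and nonempty compact values on $U$. For $\pi$-almost every $M$, the following hold.

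(1) For every $\alpha\ge0$, the set $E^M(\alpha)$ is empty if $m-2+p\alpha<0$. Otherwise it has Hausdorff dimension at most $m-2+p\alpha$.

(2) For every $\gamma>1/p$ and almost every $u$,

$$d_H(W^M(u'),W^M(u))=O\Big(|u'-u|^{2/p}\log^\gamma\frac1{|u'-u|}\Big)\quad\text{as }u'\to u.$$

If $m=1$, the same estimate with $1/p$ in place of $2/p$ holds at every $u$, locally uniformly.

(3) The set $Z^M$ is empty if $m=1$, and has $\sigma$-finite $\mathcal H^{m-2}$ measure if $m\ge2$.

(Proof). Countably many interiors of cubes $K$ cover $U$, so we consider only $u\in\operatorname{int}K$. Put $h_j=2^{-j}$. Let $N_j(r)$ be the number of $Q\in\mathcal Q_{h_j}$ with $M\in\mathcal B(Q,r)$. By Theorem 3.1,

$$\int N_j(r)\,d\pi\lesssim h_j^{2-m}r^{-p}.$$

For large $j$, let $Q_j(u)\in\mathcal Q_{h_j}$ be centered at a lattice point nearest to $u$. It contains every $u'$ with $|u'-u|\le h_j/2$.

(1) For almost every $M$, we have $\sum_jh_j^sN_j(h_j^\beta)<\infty$ for all rational $\beta>0$ and $s\ge0$ with $s>m-2+p\beta$. If $u\in E^M(\alpha)$ and $\alpha<\beta$, then $\operatorname{osc}_M(Q_j(u))>h_j^\beta$ for infinitely many $j$. Thus the cubes counted in any tail of the series cover $E^M(\alpha)\cap\operatorname{int}K$, and this set is $\mathcal H^s$-null. Let $\beta$ decrease to $\alpha$. If $m-2+p\alpha<0$, we may take $s=0$, and the set is empty.

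(2) It suffices to treat rational $\gamma$. Put $r_j=h_j^{2/p}j^\gamma$, for large $j$. The integral of $h_j^mN_j(r_j)$ is $\lesssim j^{-p\gamma}$, which is summable. By the Borel–Cantelli lemma, for almost every $M$ and almost every $u$ we have $\operatorname{osc}_M(Q_j(u))\le r_j$ for all large $j$.

If $m=1$, take $r_j=h_j^{1/p}j^\gamma$ instead. Then $\sum_jN_j(r_j)<\infty$ almost surely, so $N_j(r_j)=0$ for all large $j$.

(3) If $\liminf_j\operatorname{osc}_M(Q_j(u))=0$, then $u\notin Z^M$. Hence $Z^M\cap\operatorname{int}K$ is covered by the sets

$$Z_i=\{u\mid\operatorname{osc}_M(Q_j(u))>1/i\text{ for all }j\ge i\}.$$

By Fatou's lemma, $\liminf_jh_j^{m-2}N_j(1/i)$ is finite almost surely. For $m\ge2$, this gives $\mathcal H^{m-2}(Z_i)<\infty$. For $m=1$, it forces $N_j(1/i)=0$ infinitely often, so $Z_i$ is empty. ∎

We now return to the data $X$ and $f$.

**Theorem 4.2.** Under Assumption (A), for Lebesgue almost every $A\in\mathcal A$, statements (1)–(3) of Theorem 4.1 hold for $W_A$, $E_A(\alpha)$ and $Z_A$.

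(Proof). The map $X$ is locally bounded, by Lemma 2.1(1) applied to $X$. The function $f$ is continuous and $Y+P$ has convex graph [14, Lemma 2.1 and Proposition 2.1]. Restrict $u$ to an open ball with closure in $U$. The sets $Y(u)$ are then compact and lie in a fixed ball $RB$.

The map $F(u)=(Y(u)+P)\cap RB$ satisfies the hypotheses of Theorem 4.1. For $A\in\mathcal A$ and $M=A^{-1}$, we have $P\subset MP$, and therefore

$$Y(u)\subset F(u)\subset Y(u)+MP.$$

It follows that

$$AW^M(u)=W_A(u)\subset V_A(u)\subset AV^M(u).$$

Apply Theorem 4.1 with the Gaussian measure. It has the same null sets as Lebesgue measure, and inversion preserves these null sets. ∎

**Remark 4.1.** The words "almost every $A$" cannot be removed. Let $P=R^2_+$, $U=(-1,1)$, $f(x,u)=x$ and

$$X(u)=\{x\in[0,1]^2\mid x_2\ge u^2/(1+x_1)\}.$$

Assumption (A) holds. For $u\ne0$, the set $W(u)$ is the whole lower boundary of $X(u)$, whereas $W(0)=\{0\}$. So $W$ is discontinuous at $0$, although $m=1$.

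**Remark 4.2.** For $u\notin Z_A$, the set $W_A(u)=V_A(u)$ is closed, and $W_A$ is both upper and lower semicontinuous at $u$ in the sense of [14]. Thus condition (3) of [14, Theorem 3.1] becomes a conclusion. For almost every $A$ it holds at all parameters if $m=1$, and at all but countably many if $m=2$.

## 5. Exceptional parameters of the perturbation map

In this section we show that the dimensions above cannot be lowered. The examples are obtained by cutting small facets into a smooth convex body. A facet consists of minimal points when its normal is interior to the polar cone. Its relative interior contains no minimal point when the normal is outside that cone. We make the normals cross the boundary of the polar cone as often as convexity permits.

For a convex body $G\subset R^k\times R^p$, write $G(v)=\{y\mid(v,y)\in G\}$. Let $\mathcal K$ be the set of convex bodies with nonempty interior whose projection onto $R^k$ contains $[-2,2]^k$ in its interior. It is open in the complete metric space of nonempty compact convex sets, so it is a Baire space. The smooth bodies of positive curvature are dense in it [13, Section 3.4].

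**Lemma 5.1.** Let $G\in\mathcal K$ be smooth with positive curvature, and let $\Lambda\ge1$. Let $y(v,\nu)$ maximize $\langle\nu,\cdot\rangle$ on $G(v)$. There is $c_0>0$ with the following property for all sufficiently small $r>0$. Suppose that $\Gamma\subset[-2,2]^k\times S^{p-1}$ satisfies

$$r|\nu-\nu'|\le\Lambda\big(|v-v'|^2+|\nu-\nu'|^2\big)\qquad\text{for all }(v,\nu),(v',\nu')\in\Gamma. \tag{5.1}$$

Then there is a convex body $G'\subset G$, containing all points of $G$ at distance at least $r^2$ from $\partial G$, such that for each $(v,\nu)\in\Gamma$ and $b=y(v,\nu)-r^2\nu$,

$$G'(v)\cap(b+c_0rB)=\{y\in b+c_0rB\mid\langle\nu,y-b\rangle\le0\}. \tag{5.2}$$

(Proof). The map $(v,\nu)\mapsto\zeta=(v,y(v,\nu))$ is bi-Lipschitz on $[-2,2]^k\times S^{p-1}$, by the implicit function theorem and compactness. The outer normal to $G$ at $\zeta$ can be scaled to the form $\mathbf n=(\lambda,\nu)$, so that $|\mathbf n|\ge1$.

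The curvatures of $G$ are bounded above and below by positive constants. Hence there are $c_1,c_2>0$ such that $G(v)$ contains the ball of radius $c_1$ tangent at $y(v,\nu)$, and

$$\langle\mathbf n',\zeta-\zeta'\rangle\le-c_2\big(|v-v'|^2+|\nu-\nu'|^2\big).$$

Let $G'$ be the intersection of $G$ with the half-spaces $\langle\mathbf n,\cdot-\zeta\rangle\le-r^2$, for $(v,\nu)\in\Gamma$. It contains the required inner points, and the inclusion $\subset$ in (5.2) is clear.

Conversely, let $|w|\le c_0r$ and $\langle\nu,w\rangle\le0$. If $c_0^2+r^2\le c_1$, then $b+w$ lies in the tangent ball, hence in $G(v)$. For any $(v',\nu')\in\Gamma$,

$$\begin{aligned}\langle\mathbf n',(v,b+w)-\zeta'\rangle+r^2&=\langle\mathbf n',\zeta-\zeta'\rangle+\langle\nu',w\rangle+\tfrac{r^2}2|\nu-\nu'|^2\\&\le\big(-c_2+c_0\Lambda+\tfrac{r^2}2\big)\big(|v-v'|^2+|\nu-\nu'|^2\big).\end{aligned}$$

Here we used $\langle\nu',w\rangle\le c_0r|\nu-\nu'|$ and (5.1). The right side is nonpositive when $c_0$ and $r$ are small. ∎

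We also need the mass transference principle [2, Theorem 2]. Let $J=(-1,1)^k$, $0<s\le k$ and $h_i\to0$. Suppose that almost every point of $J$ lies in infinitely many of the balls $v_i+h_i^{s/k}B$. Then the points lying in infinitely many of the balls $v_i+h_iB$ have positive $\mathcal H^s$ measure in every ball in $J$. The statement in [2] is for $R^k$; the local form follows by adding balls that accumulate only outside $J$.

The digit constructions below adapt Whitney's idea [15] of a function whose increments on a Cantor set are of higher order. The use of Baire category to attain a dimension spectrum is familiar from multifractal analysis; see [3] for convex functions.

**Theorem 5.1.** Let $m\ge1$, let $P$ satisfy (A)(1), and let $\pi$ be as in Section 2. There is a map $F$ on $(-1,1)^m$, with convex graph and nonempty compact values, such that the following hold for $\pi$-almost every $M$.

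(1) For every $\alpha\ge0$ with $0\le m-2+p\alpha\le m$, the set $E^M(\alpha)$ is nonempty and
$$\dim_HE^M(\alpha)=m-2+p\alpha.$$

(2) If $p\ge3$, the Hölder exponent of $W^M$ equals $2/p$ almost everywhere.

In particular, with the Gaussian measure, $X=F$ and $f(x,u)=x$, we obtain a problem satisfying (A) for which these conclusions hold for almost every $A\in\mathcal A$.

(Proof). Put $k=\min(m,2)$. Write $W_G^M(v)=\operatorname{Min}_{MP}G(v)$. Fix a positive integer $j$ and rational numbers $\alpha,s$ with

$$0<\alpha<1,\qquad0<s\le k,\qquad s<k-2+p\alpha. \tag{5.3}$$

Call $(v,h)$ *unstable* for $(G,M)$ if $v\in J$ and some $v'\in J$ satisfies

$$|v-v'|<h,\qquad d_H(W_G^M(v),W_G^M(v'))>h^\alpha.$$

Let $\Omega$ be the interior, in $\mathcal K\times GL(p)\times J$, of the set of $(G,M,u)$ that admit an unstable pair with $h<1/j$ and $|u-v|<h^{s/k}$.

Let $G\in\mathcal K$ be smooth with positive curvature. In steps a)–c) we construct random bodies $G_l$, converging uniformly to $G$, such that

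$$\Pr\{(G_l,M,u)\in\Omega\}\to1\qquad\text{for every }(M,u). \tag{5.4}$$

a) *Construction.* Choose $0<\beta<\alpha$ and a large integer $N$ such that

$$s+2\eta<k-2+p\beta,\qquad\text{where }\eta=\frac{k\log2}{\log2N}.$$

Put $\kappa=(2N)^{-l}$, $h=\kappa^{1/(1-\beta)}$ and $r=h^\beta$. Thus $h=r\kappa$.

Since $k\le2$, there is an injection $\tau$ from $\{0,\dots,N-1\}^k$ into $\{0,\dots,N^2-1\}$. There are $N^{kl}=\kappa^{\eta-k}$ words $w=(w_1,\dots,w_l)$ with letters in $\{0,\dots,N-1\}^k$. For $\iota\in\{0,1\}$, define

$$a_{w\iota}=\sum_{i=1}^l\frac{2w_i}{(2N)^i}+\frac{\iota\kappa}2e_1\in[0,1]^k,\qquad t_{w\iota}=\sum_{i=1}^l\frac{2\tau(w_i)}{(2N)^{2i}}+\frac{\iota\kappa^2}2\in[0,1].$$

If two words first differ at place $i$, their points $a$ differ by at least $(2N)^{-i}/2$, and their numbers $t$ by at most $(2N)^{2-2i}$. Hence

$$|t_{w\iota}-t_{w'\iota'}|\le16N^2|a_{w\iota}-a_{w'\iota'}|^2, \tag{5.5}$$

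and this also holds for $w=w'$. The intervals $[t_{w0},t_{w1}]$ are disjoint.

Choose $x\in[-\frac32,\frac32]^k$, $\mu\in\{1\le|\mu|\le2\}$ and $e\in S^{p-1}$ independently and uniformly. They determine a *block*, consisting of the pairs

$$v_{w\iota}=x+ra_{w\iota},\qquad\nu_{w\iota}=\frac{\mu+rt_{w\iota}e}{|\mu+rt_{w\iota}e|}.$$

For large $l$, (5.5) shows that a block satisfies (5.1) with $\Lambda=32N^2$. It lies within $3r$ of its center $(x,\mu/|\mu|)$.

Take $n_l=\lceil h^\eta r^{1-k-p}\rceil$ independent blocks. Discard each block whose center is within $7r$ of another center. The remaining blocks are at least $r$ apart, so their union also satisfies (5.1). Let $G_l$ be the body constructed from this union in Lemma 5.1.

b) *Probability of a crossing.* Fix $(M,u)$ and put $D=(MP)^o$. Constants may now depend on $M$. Call a block *successful* if, for some word $w$,

$$|v_{w0}-u|<h^{s/k},\qquad\nu_{w0}\notin D,\qquad\nu_{w1}\in\operatorname{int}D. \tag{5.6}$$

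For fixed $w$, the first condition has probability $\gtrsim h^s$ and is independent of the other two.

Choose $\mu^*\in\partial D$ with $|\mu^*|=3/2$. For some $\gamma\in(0,1)$, the event $e+\gamma B\subset D$ has positive probability. On this event, each line parallel to $e$ crosses $\partial D$ exactly once, passing from the complement of $D$ into its interior. Lines passing within $\gamma/10$ of $\mu^*$ cross within $1/5$ of $\mu^*$. On each of these lines, the points $\mu$ satisfying the last two conditions in (5.6) fill an interval of length $r\kappa^2/2$. The intervals for different words are disjoint.

The probability $q$ of success therefore satisfies $q\gtrsim\kappa^{\eta-k}\,r\kappa^2\,h^s$. Since $r\kappa=h$ and $\kappa\ge h$,

$$n_lq\gtrsim h^{s+2\eta-(k-2+p\beta)}\to\infty.$$

So a successful block exists with probability tending to $1$. Also $q\to0$, because success forces $x$ to be near $u$.

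Condition on the index and the value of the first successful block. The law of every other block is at most $(1-q)^{-1}$ times its original law. The probability that the first successful block is discarded is thus $\lesssim n_lr^{k+p-1}$, which tends to $0$.

c) *Effect of a crossing.* Suppose that a retained block satisfies (5.6). Write $(v_\iota,\nu_\iota)$ for the two pairs, and $b_\iota$ for the corresponding points in (5.2). Then $|v_0-v_1|=h/2$ and $|b_0-b_1|\lesssim h$. For large $l$, both $v_0$ and $v_1$ lie in $J$.

Let $(G'',M'')\to(G_l,M)$. The sections at $v_0$ and $v_1$ converge, because these points are interior to the projection.

The point $b_1$ is minimal in $G_l(v_1)$, since $\nu_1\in\operatorname{int}D$. Approximate it by points $b''\in G''(v_1)$, and choose $y''\in W_{G''}^{M''}(v_1)\cap(b''-M''P)$. Every cluster point of $y''$ lies in $G_l(v_1)\cap(b_1-MP)=\{b_1\}$. Hence

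$$\operatorname{dist}(b_1,W_{G''}^{M''}(v_1))\to0.$$

Every cluster point of elements of $W_{G''}^{M''}(v_0)$ is a point of $G_l(v_0)$ with a unit outer normal in $D$. By (5.2), the only unit outer normal at points within $c_0r/2$ of $b_0$ is $\nu_0$, which is not in $D$. Hence eventually

$$\operatorname{dist}(b_0,W_{G''}^{M''}(v_0))>c_0r/2.$$

For large $l$ and all $(G'',M'')$ near $(G_l,M)$, the two minimal sets are therefore more than $c_0r/4>h^\alpha$ apart. This proves (5.4).

d) *Choice of one body.* Let $\Phi(G)$ be the measure of $\{(M,u)\mid(G,M,u)\in\Omega\}$, for the product of $\pi$ and the uniform probability on $J$. Since $\Omega$ is open, $\Phi$ is lower semicontinuous by Fatou's lemma. By (5.4) and dominated convergence, the expectation of $\Phi(G_l)$ tends to $1$. Thus every set $\{\Phi>1-1/i\}$ is open and dense in $\mathcal K$.

By Baire's theorem, one body $G$ has $\Phi(G)=1$ for all $j$ and all rational $\alpha,s$ satisfying (5.3). Fix this body. For $\pi$-almost every $M$, all the corresponding sections of the sets $\Omega$ have full measure in $J$.

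e) *Dimensions.* Fix such an $M$. Let $\mathcal R(\alpha)$ be the set of $u\in J$ such that $|u-v|<2h$ for unstable pairs $(v,h)$ with arbitrarily small $h$. It is a $G_\delta$ set. For each of these pairs, one of $v,v'$ is within $3h$ of $u$ and has a minimal set more than $h^\alpha/2$ away from $W_G^M(u)$. So the Hölder exponent is at most $\alpha$ on $\mathcal R(\alpha)$.

For each $j$, choose finitely many unstable pairs with $h<1/j$ whose balls $v+h^{s/k}B$ cover all of $J$ except a set of measure at most $2^{-j}$. The Borel–Cantelli lemma and the mass transference principle show that $\mathcal R(\alpha)$ is dense and has dimension at least $s$.

By monotonicity in $\alpha$, the set where the exponent is at most $\alpha$ has dimension at least $k-2+p\alpha$ for every real $\alpha\in((2-k)/p,\,2/p]$. At the left endpoint it is nonempty, since it contains a countable intersection of the dense $G_\delta$ sets $\mathcal R(\alpha')$. If $p\ge3$ and $2/p<\alpha<1$, we may take $s=k$, and then $\mathcal R(\alpha)$ has full measure.

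Finally, put $F(u)=G(u_1,\dots,u_k)$. This multiplies the exceptional sets by $(-1,1)^{m-k}$ and adds $m-k$ to the lower bounds for their dimensions. Theorem 4.1 supplies the opposite inequalities in (1) and (2). ∎

With three or more parameters, actual discontinuities can survive every small change of the matrix.

**Theorem 5.2.** Let $m\ge3$, and let $P$ satisfy (A)(1). There is a problem satisfying (A) such that, for every $A$ near the identity, $W_A$ fails to be upper semicontinuous on a set of Hausdorff dimension at least $m-2$.

(Proof). Put $N_i=i+10$ and $\delta_i=\prod_{l\le i}(2N_l)^{-1}$. Choose maps

$$\tau_i:\{0,\dots,N_i-1\}^m\to\{0,\dots,4N_{i+1}^2-1\}$$

that take each value at least $n_i=\lfloor N_i^m/(4N_{i+1}^2)\rfloor\ge2$ times. For an infinite word $w$ with $w_i\in\{0,\dots,N_i-1\}^m$, put

$$v(w)=\sum_{i\ge1}2w_i\delta_i,\qquad t(w)=\sum_{i\ge1}\tau_i(w_i)\delta_{i+1}^2.$$

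The values $t(w)$ fill $[0,\delta_1^2]$. If two words first differ at place $i$, then

$$|v(w)-v(w')|\ge\delta_i,\qquad|t(w)-t(w')|\le\delta_i^2.$$

Take unit vectors $\mu\in\partial P^o$ and $e\in\operatorname{int}P^o$. Let $\nu(w)$ be the normalization of $\mu+(t(w)-\delta_1^2/2)e$. For $r\le1$, the pairs $(v(w),\nu(w))$ satisfy (5.1) with $\Lambda=2$. Apply Lemma 5.1 with $k=m$, a large ball $G$ and one small $r$. Write $b(w)$ for the points in (5.2), and put $X(u)=G'(u)$ and $f(x,u)=x$.

For $M=A^{-1}$ near the identity, there is $t^*\in(0,\delta_1^2)$ such that $\nu(w)$ lies on the boundary of $(MP)^o$ when $t(w)=t^*$, and in its interior when $t(w)>t^*$. Fix an expansion $t^*=\sum t_i\delta_{i+1}^2$ with infinitely many nonmaximal digits. Let $w$ be any word with $\tau_i(w_i)=t_i$ for all $i$.

Changing one late letter gives words $w'\to w$ with $t(w')>t^*$. Then $b(w')\in W^M(v(w'))$, $v(w')\to v(w)$ and $b(w')\to b(w)$. However, $\nu(w)$ is orthogonal to a nonzero vector of $MP$, so (5.2) shows that $b(w)\notin W^M(v(w))$. Thus $W_A=AW^M$ is not upper semicontinuous at $v(w)$.

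Choose the letters of such a word independently and uniformly, each among $n_i$ admissible values. A set of diameter in $[\delta_{i+1},\delta_i)$ contains $v(w)$ with probability at most

$$(n_1\cdots n_i)^{-1}=\delta_{i+1}^{\,m-2-o(1)}.$$

The mass distribution principle gives dimension at least $m-2$. ∎

## 6. Conclusion

For jointly convex problems with compact feasible sets and a pointed solid ordering cone, almost every admissible recombination of the objectives makes the perturbation map Hölder stable outside a small set of parameters. The optimal bound for the dimension of the set with exponent at most $\alpha\le2/p$ is $m-2+p\alpha$. It depends neither on the number of decision variables nor on the shape of the cone.

Two endpoint questions are not settled here. One is whether the logarithmic factors in Theorem 4.1(2) can be removed. The other is whether, for $m=2$ and general $p$, the countable set $Z_A$ is empty for almost every $A$.

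## References

[1] E.M. Bednarczuk, "Hölder-like properties of minimal points in vector optimization", *Control and Cybernetics*, Vol. 31, No. 3 (2002).

[2] V. Beresnevich and S. Velani, "A mass transference principle and the Duffin–Schaeffer conjecture for Hausdorff measures", *Annals of Mathematics*, Vol. 164, pp. 971–992 (2006).

[3] Z. Buczolich and S. Seuret, "Multifractal properties of typical convex functions", arXiv:1704.02816 (2017).

[4] G. Ewald, D.G. Larman and C.A. Rogers, "The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space", *Mathematika*, Vol. 17, pp. 1–20 (1970).

[5] J.H.G. Fu, D. Pokorný and J. Rataj, "Kinematic formulas for sets defined by differences of convex functions", arXiv:1505.03388 (2015).

[6] X.-F. Hu and X.-W. Xue, "Upper Hölder continuity of parametric vector optimization problems", *Journal of Inequalities and Applications*, Article 314 (2016).

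[7] D.G. Larman and C.A. Rogers, "Increasing paths on the one-skeleton of a convex body and the directions of line segments on the boundary of a convex body", *Proceedings of the London Mathematical Society* (3), Vol. 23, pp. 683–698 (1971).

[8] R. Lucchetti and E. Miglierina, "Stability for convex vector optimization problems", *Optimization*, Vol. 53, pp. 517–528 (2004).

[9] G.J. Minty, "Monotone (nonlinear) operators in Hilbert space", *Duke Mathematical Journal*, Vol. 29, pp. 341–346 (1962).

[10] D. Pavlica and L. Zajíček, "On the directions of segments and r-dimensional balls on a convex surface", *Journal of Convex Analysis*, Vol. 14, pp. 149–167 (2007).

[11] M. Rocca, "Genericity of well-posed vector optimization problems", arXiv:2106.00361 (2021).

[12] J. Ross and D. Witt Nyström, "Differentiability of the argmin function and a minimum principle for semiconcave subsolutions", arXiv:1808.04402 (2018).

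[13] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, second edition, Cambridge University Press, Cambridge (2014).

[14] T. Tanino, "Stability and sensitivity analysis in convex vector optimization", Working Paper WP-86-15, International Institute for Applied Systems Analysis (1986).

[15] H. Whitney, "A function not constant on a connected set of critical points", *Duke Mathematical Journal*, Vol. 1, pp. 514–517 (1935).
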